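# High Resolution Lifting: Stable Near-Best Feature Extraction in Dyadic B-Spline Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiscale B-spline dictionaries are highly coherent and linearly dependent, so the standard guarantees for pursuit algorithms do not apply to them. This paper shows that, as far as sparsity is concerned, the dyadically sampled B-spline dictionary is a basis written in nonlinear coordinates. For every spline order, every dimension and $1<p<\infty$, a homeomorphism of $L^p$ is constructed which differs from the identity by an arbitrarily small Lipschitz map. It sends sums of $s$ dictionary elements to sums of $O(s)$ wavelets, and its inverse does the converse. The construction, high resolution lifting (HRL), takes linear time on finite signals. Thresholding in the new coordinates gives every signal an approximation with $O(s)$ elements whose error is within a constant of the best $s$-term error. In $L^2$, the approximation and its coefficients can be made Lipschitz functions of the signal. No separation is assumed, and no constant depends on $s$ or on the signal length. For Walsh wavelet packets, in contrast, stable coefficients force a polynomial loss of sparsity.

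## 1 Introduction

An adaptive approximation method expands a signal $f$ over a redundant family of atoms,

$$f=\sum_{\gamma\in\Gamma}c_\gamma g_\gamma, \tag{1}$$

and uses the freedom in the coefficients to make the expansion short. Matching pursuit (MP) [18] and basis pursuit (BP) [4] are the best known examples. When the coefficients serve as features for recognition, shortness is not enough. Jaggi, Karl, Mallat and Willsky [16] asked for five properties at once: sparsity, stability, speed, a hierarchical order, and physical meaning. Their high resolution pursuit (HRP) judges an atom by its worst fit $k$ scales further down. They proved that it converges in finite dimensions, and their experiments with cubic B-splines show it separating peaks which MP merges. Whether any method can be guaranteed to be sparse, stable and fast in such a dictionary was not settled.

This paper gives a positive answer for the dyadic dictionary, in which atoms of width $2^{-j}$ are placed on a grid of step $2^{-j}$. This is the sampling used for the reduced dictionary in [16, Section 6]. The answer follows from a structural theorem. There is a bi-Lipschitz bijection from $L^2$ onto $\ell^2$ under which sums of $s$ atoms correspond to vectors with $s$ nonzero entries, up to a constant factor in $s$ in each direction. The same map works for all $s$. Near-best approximation, stable approximation and denoising in the redundant dictionary then reduce to thresholding a sequence.

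The atoms which are returned need not be the ones that generated the signal. For B-splines of order at least two, however, a variant recovers the generating coefficient exactly wherever the signal is locally a sum of boundedly many atoms that are not crowded at any one scale. For cubic B-splines this includes two adjacent peaks.

Three negative results mark the limits. The change of coordinates cannot be linear. The constant factor in the number of atoms cannot be one. Finally, stable and sparsity preserving features do not exist for Walsh wavelet packets. The difficulty reported in [16] with resolving time and frequency together is thus accompanied by an obstruction which applies to every algorithm.

Section 2 reviews earlier methods and fixes notation. Section 3 develops HRL and proves the main theorems. Sections 4 and 5 treat B-splines and wavelet packets, and Section 6 counts operations.

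## 2 Adaptive Approximation in Multiscale Dictionaries

Signals are real functions on $\mathbb R^d$, and distances in $\mathbb R^d$ are measured in the maximum norm. A function norm without a subscript is the $L^2$ norm. Let $\|g\|=1$ and $\int g\ne0$. The main example is a tensor product B-spline. The dictionary $\mathcal D$ consists of the atoms

$$g_\gamma(x)=2^{jd/2}g(2^jx-t),\qquad \gamma=(j,t),\quad j\ge0,\quad t\in\mathbb Z^d. \tag{2}$$

The index $\gamma$ has *level* $j$ and *position* $x_\gamma=2^{-j}t$, and $\Gamma_j$ is the set of indices of level $j$. Let $\Sigma_s(\mathcal D)$ be the set of linear combinations of at most $s$ atoms, and let

$$\sigma_s(f)_p=\inf_{h\in\Sigma_s(\mathcal D)}\|f-h\|_p,\qquad \sigma_s(f)=\sigma_s(f)_2 .$$

A method is *near-best* if, for every $f$ and $s$, it reaches error $C\sigma_s(f)_p$ with $Cs$ atoms. In particular, it reproduces every sparse signal exactly.

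### 2.1 Pursuits

Best $s$-term approximation in a general dictionary is NP-hard [20]. Orthogonal MP has approximation guarantees under incoherence [23], and it is near-best under a restricted isometry condition [25, 5]. These hypotheses fail here: a cubic B-spline and the five finer B-splines which sum to it are linearly dependent. Band exclusion [13] tolerates coherence but needs separated atoms. Signal space methods [9, 15] allow general dictionaries, but they assume access to a near-optimal approximation routine, and supplying one for coherent dictionaries is their main difficulty. For dyadic box functions on an interval, whose supports are nested or disjoint, dynamic programming is available [17].

Stability is a separate issue, since greedy selection is discontinuous. Cohen, DeVore, Petrova and Wojtaszczyk [7] used Lipschitz extension to construct stable encoders and decoders for compact classes in a Hilbert space. Their error bounds concern a class rather than each signal, and their decoders do not return sparse sums of atoms.

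### 2.2 Wavelet Thresholding

Throughout Sections 2–4, $g$ is the scaling function of a biorthogonal wavelet system. The dual atoms $\tilde g_\gamma$ are formed as in (2). So are the wavelets $\psi_\lambda$ and their duals $\tilde\psi_\lambda$, each from $2^d-1$ generators. Let $\Lambda_j$ be the set of wavelet indices of level $j$. The basis $\Psi$ consists of the atoms of level zero and the wavelets of levels $j\ge0$, and $w_\lambda(f)$ denotes a coefficient of $f$ in $\Psi$. Three properties are assumed.

**(H1)** All primal and dual generators are bounded by a constant $b\ge1$ and vanish outside $[-b,b]^d$.

**(H2)** Atoms and dual atoms of the same level are biorthogonal. The projections $\Pi_jf=\sum_{\gamma\in\Gamma_j}\langle f,\tilde g_\gamma\rangle g_\gamma$ satisfy $\Pi_i\Pi_j=\Pi_{\min(i,j)}$ and
$$\Pi_{j+1}f-\Pi_jf=\sum_{\lambda\in\Lambda_j}w_\lambda(f)\psi_\lambda,\qquad w_\lambda(f)=\langle f,\tilde\psi_\lambda\rangle .$$

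**(H3)** For $1<p<\infty$, $\Psi$ is an unconditional basis of $L^p$, and
$$\|f\|_p\asymp\Big\|\Big(\sum_\lambda|w_\lambda(f)|^2\chi_\lambda^2\Big)^{1/2}\Big\|_p .$$
Here, for an index of level $j$, $\chi_\lambda$ is $2^{jd/2}$ times the indicator of the cell $x_\lambda+[0,2^{-j})^d$.

These hold for tensor product B-splines of every order, using the Haar system or the spline systems of [6] with sufficiently regular duals; see [10, Section 7]. The range of $\Pi_j$ is denoted by $V_j$. If $v$ vanishes outside a set of measure $\mu$, then (H1) gives

$$\|\Pi_jv\|\le\sum_{\gamma\in\Gamma_j}|\langle v,\tilde g_\gamma\rangle|\le C2^{jd/2}\|v\|_1\le C(2^{jd}\mu)^{1/2}\|v\|. \tag{3}$$

Let $G_m$ retain the $m$ terms of a wavelet expansion which have the largest $L^p$ norms. Under (H3), its $L^p$ error is at most a constant times the best $m$-term error in $\Psi$ [22, 10]. It is not near-best for $\mathcal D$. A single atom of level $j$ has on the order of $j$ nonzero wavelet coefficients, because its integral must be carried to the coarsest level. Tree approximation [3] also pays for all of these ancestors. No other linear transform removes the problem.

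**Proposition 1** *No injective bounded linear map from $L^2$ to $\ell^2$ sends all atoms to vectors with a uniformly bounded number of nonzero entries.*

**Proof :** Let the coordinates of the map be $\langle f,h_i\rangle$. Almost every $x$ has $h_i(x)\ne0$ for infinitely many $i$. Otherwise, all but finitely many $h_i$ would vanish on a common set $E$ of positive measure, and the map would not be injective on $L^2(E)$. Choose such an $x$ which is a Lebesgue point of every $h_i$. If $\gamma_j\in\Gamma_j$ has position nearest to $x$, then $2^{jd/2}\langle g_{\gamma_j},h_i\rangle\to h_i(x)\int g$. The number of nonzero coordinates of $g_{\gamma_j}$ therefore tends to infinity. □

## 3 High Resolution Lifting

The unwanted coarse coefficients of a narrow peak are predictable. If the fine details near $x_\gamma$ are those of one small cluster of atoms, they determine the contribution of that cluster to $\langle f,\tilde g_\gamma\rangle$. Moreover, by (3), this contribution is much smaller than the details from which it is predicted. Subtracting the prediction is therefore a small perturbation of the identity.

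Judging an atom from data $k$ levels finer is the idea of [16]. Subtracting a prediction to obtain an invertible transform is the principle of lifting [21], and outlier-resistant nonlinear pyramids appear in [12]. The new ingredient is a predictor which is exact on clusters and is also a strict contraction on the whole signal space.

Set

$$R=b+4,\qquad a=2b+6,\qquad \rho=R+2b+1 .$$

A *cluster* of level $n$ with center $y$ is a linear combination of atoms of level $n$ whose positions are within $a2^{-n}$ of $y$. The zero function is a cluster. Until the depth $k$ is fixed, $C$ denotes constants depending only on the wavelet system, $d$ and $p$, while $C_k$ may also depend on $k$.

By (3), there is an integer $k_0\ge1$ such that $\|\Pi_{n-k_0}v\|\le\|v\|/2$ whenever $v$ is a sum of two clusters of level $n\ge k_0$. The function $v-\Pi_{n-k_0}v$ is a combination of boundedly many wavelets. Hence

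$$\|v\|\le C\max\{|w_\lambda(v)|:\lambda\in\Lambda_i,\ n-k_0\le i<n\}. \tag{4}$$

The depth $k$ will always satisfy

$$(a+2b)\,2^{k_0-k}\le1. \tag{5}$$

For $\gamma\in\Gamma_j$, define a family of high resolution indices and a seminorm by

$$\Omega_\gamma=\{\lambda\in\Lambda_i:\ j+k-k_0\le i<j+k,\ \ |x_\lambda-x_\gamma|\le R2^{-j}\},\qquad |f|_\gamma=\max_{\lambda\in\Omega_\gamma}|w_\lambda(f)| .$$

**Lemma 1** *There is a constant $C_1$, independent of $k$, such that with $\kappa=C_12^{-kd/2}$,*

$$|\langle v-v',\tilde g_\gamma\rangle|\le\kappa\,|v-v'|_\gamma$$

*for all $\gamma\in\Gamma_j$ and all clusters $v,v'$ of level $j+k$.*

**Proof :** Measure distances in units of $2^{-j}$. By (5), the support of a cluster lies within distance one of its center. So do the positions of its nonzero wavelet coefficients at the levels occurring in $\Omega_\gamma$.

If both centers are farther than $b+1$ from $x_\gamma$, the left side vanishes. Suppose, then, that the center of $v$ is within $b+1$. If the center of $v'$ is within $b+3$, all nonzero coefficients of $v-v'$ at these levels belong to $\Omega_\gamma$. Then (3) and (4) give

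$$|\langle v-v',\tilde g_\gamma\rangle|\le C2^{-kd/2}\|v-v'\|\le C_12^{-kd/2}|v-v'|_\gamma .$$

Otherwise $\langle v',\tilde g_\gamma\rangle=0$, and at these levels the nonzero coefficients of $v$ and $v'$ have different positions. Thus $|v|_\gamma\le|v-v'|_\gamma$, and the same estimate applied to $v$ alone finishes the proof. □

The prediction is extended from clusters to all signals by McShane's formula [19]:

$$N_\gamma(f)=\inf_v\big\{\langle v,\tilde g_\gamma\rangle+\kappa|f-v|_\gamma\big\}, \tag{6}$$

where $v$ runs over all clusters of level $j+k$. By Lemma 1 and the triangle inequality, $N_\gamma$ is finite and

$$|N_\gamma(f)-N_\gamma(f')|\le\kappa|f-f'|_\gamma, \tag{7}$$

$$N_\gamma(f)=\langle v,\tilde g_\gamma\rangle\quad\text{if $v$ is a cluster of level $j+k$ with } |f-v|_\gamma=0. \tag{8}$$

In particular, $N_\gamma(f)=0$ when $|f|_\gamma=0$. The HRL similarity measure is

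$$S(f,g_\gamma)=\langle f,\tilde g_\gamma\rangle-N_\gamma(f)=\sup_v\big\{\langle f-v,\tilde g_\gamma\rangle-\kappa|f-v|_\gamma\big\}.$$

It may discard one fine cluster, and it is penalized by the worst high resolution detail that remains.

The algorithm works on the levels $J=\{0,k,2k,\dots\}$. For $j\in J$, let

$$Q_j=\Pi_{j+k}-\Pi_j,\qquad u_j=\sum_{\gamma\in\Gamma_j}N_\gamma(f)g_\gamma,\qquad \beta_j=\Pi_jf-u_j=\sum_{\gamma\in\Gamma_j}S(f,g_\gamma)g_\gamma .$$

The function $\beta_j$ is the background of $f$ at level $j$. Its increments are $\Delta_0=\beta_0$ and

$$\Delta_{j+k}=\beta_{j+k}-\beta_j=Q_jf-u_{j+k}+u_j\in V_{j+k}. \tag{9}$$

The *features* $c(f)$ are the coefficients of the functions $\Delta_j$ in the atoms of level $j\in J$. Coefficients at other levels are zero. The *HRL transform* is

$$Tf=f-Uf,\qquad Uf=\sum_{j\in J}Q_ju_{j+k}. \tag{10}$$

The two are related by

$$\Pi_0Tf=\Pi_0f,\qquad Q_jTf=Q_jf-Q_ju_{j+k}=Q_j\Delta_{j+k}. \tag{11}$$

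### 3.1 Stability

**Lemma 2** *Let $1<p<\infty$ and $1<\theta<\min(p,2)$. For $f\in L^p$, the series in (10) converges in $L^p$ and $\|u_j\|_p\to0$. Moreover,*

$$\|Uf-Uf'\|_p\le C_\theta\sqrt k\,2^{-kd(1-1/\theta)}\|f-f'\|_p ,$$

*where $C_\theta$ does not depend on $k$.*

The proof is in Appendix A. It follows that $\beta_j\to f$, so (1) holds with the coefficients $c(f)$, summed level by level.

**Lemma 3** *If $k$ is large enough, then for all $f,f'\in L^2$,*

$$C^{-1}\|f-f'\|\le\|c(f)-c(f')\|_{\ell^2}\le C\|f-f'\| .$$

**Proof :** Let $h=f-f'$, and let primes mark quantities formed from $f'$. Each $\lambda$ belongs to boundedly many sets $\Omega_\gamma$ with level in $J$. By (7) and (H3),

$$\sum_{j\in J}\|u_j-u_j'\|^2\le C\kappa^2\|h\|^2 .$$

By (H1) and (H2), the norm of an element of $V_j$ is uniformly equivalent to the $\ell^2$ norm of its coefficients. The upper bound now follows from (9) and $\sum_j\|Q_jh\|^2\le C\|h\|^2$.

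For the lower bound, (11) gives $Tf=\Delta_0+u_0+\sum_jQ_j\Delta_{j+k}$. For large $k$, Lemma 2 and (H3) imply

$$\tfrac12\|h\|\le\|Tf-Tf'\|\le C\|c(f)-c(f')\|_{\ell^2}+C\kappa\|h\| ,$$

and $C\kappa\le1/4$. □

### 3.2 Preservation of Sparsity

Consider a list of $s$ *sites*, each having a position and a level. Call $\gamma\in\Gamma_j$ *busy* if, among the sites within $\rho2^{-j}$ of $x_\gamma$, either one has level in $[j,j+k]$ or two are more than $2^{-j-k}$ apart. The next lemma is a version of the familiar bound on the branching nodes of a tree, which was used for Haar approximation in [8].

**Lemma 4** *For any $\rho\ge1$ and $k\ge1$, the number of busy indices over all levels is at most $C(\rho,k,d)\,s$.*

**Proof :** Each site makes boundedly many indices busy in the first way.

For the second way, choose an integer $i_0$ with $2^{i_0}\ge2(\rho+1)$. Choose nested sets $Z_{-i_0}\subset Z_{1-i_0}\subset\cdots$ of site positions, where $Z_i$ is maximal among sets whose mutual distances exceed $2^{-i}$. Two positions more than $2^{-j-k}$ apart are within $2^{-j-k-1}$ of two distinct points of $Z_{j+k+1}$. If they make $\gamma$ busy, these two points are within $(\rho+1)2^{-j}$ of $x_\gamma$, so they cannot both belong to $Z_{j-i_0}$.

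Hence some point within $(\rho+1)2^{-j}$ of $x_\gamma$ first enters the nested family at an index in $(j-i_0,\,j+k+1]$. Charge $\gamma$ to that point. Every point enters once, so it is charged boundedly many times. □

**Lemma 5** *If $f\in\Sigma_s(\mathcal D)$, then $c(f)$ has at most $C_ks$ nonzero entries and $Tf\in\Sigma_{C_ks}(\Psi)$.*

**Proof :** Take the atoms of $f$ as sites, and split $f=f^{\le j}+f^{>j}$ according to their levels. We claim that

$$N_\gamma(f)=\langle f^{>j},\tilde g_\gamma\rangle\quad\text{if $\gamma\in\Gamma_j$ is not busy.} \tag{12}$$

Let $h$ be the sum of the terms of $f^{>j}$ positioned within $\rho2^{-j}$ of $x_\gamma$. The other terms of $f^{>j}$ meet neither $\tilde g_\gamma$ nor any $\tilde\psi_\lambda$ with $\lambda\in\Omega_\gamma$. Also, $f^{\le j}\in V_j$ has no coefficients in $\Omega_\gamma$.

The terms of $h$ have levels above $j+k$, and their positions are within $2^{-j-k}$ of one another. Since $a\ge2b+1$, the function $v=\Pi_{j+k}h$ is a cluster. By (H2), $|f-v|_\gamma=0$ and $\langle v,\tilde g_\gamma\rangle=\langle f^{>j},\tilde g_\gamma\rangle$. Now (8) proves (12).

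Thus $z_j=\Pi_jf^{>j}-u_j$ involves only busy atoms of level $j$. Since $\beta_j=f^{\le j}+z_j$,

$$\Delta_0=f^{\le0}+z_0,\qquad \Delta_{j+k}=(f^{\le j+k}-f^{\le j})+z_{j+k}-z_j .$$

An atom with level in $[j,j+k]$ is a combination of at most $C_k$ atoms of level $j+k$. Lemma 4 therefore bounds the number of features by $C_ks$.

Both $\Pi_0$, applied to any atom, and $Q_j$, applied to an atom of level $j+k$, produce at most $C_k$ elements of $\Psi$. The assertion about $Tf$ follows from (11). □

The converse must hold for every sparse sequence, since thresholding produces sequences which are not known in advance to come from sparse signals.

**Lemma 6** *Suppose that $U$ is a strict contraction of $L^p$. If $Tf\in\Sigma_s(\Psi)$, then $c(f)$ has at most $C_ks$ nonzero entries.*

**Proof :** Put $y=Tf$, and take its $s$ basis elements as sites. Choose $n\in J$ above all their levels. The map $h\mapsto y+Uh$ preserves the closed subspace $V_n$, so its unique fixed point $f$ belongs to $V_n$. Hence $u_j=0$ for $j\ge n$. By (11),

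$$Q_jf=Q_jy+Q_ju_{j+k}. \tag{13}$$

First we show, by downward induction on $j\in J$, that for $\gamma\in\Gamma_j$,

$$N_\gamma(f)\ne0\quad\Longrightarrow\quad x_\gamma\text{ is within }(R+1)2^{-j}\text{ of a site.} \tag{14}$$

If $N_\gamma(f)\ne0$, some $\lambda\in\Omega_\gamma$ has $w_\lambda(f)\ne0$. By (13), either $\lambda$ is a site, or $\tilde\psi_\lambda$ meets an atom occurring in $u_{j+k}$. In the second case, the induction hypothesis and (5) put a site within

$$(2b+R+1)2^{k_0-k}2^{-j}\le2^{-j}$$

of $x_\lambda$. This proves (14).

Next let $\gamma\in\Gamma_j$, $j\in J$, be an index which is not busy. Let $v$ be the sum of the nonzero terms of $u_{j+k}$ positioned within $(\rho-1)2^{-j}$ of $x_\gamma$. By (14), each is within $(R+1)2^{-j-k}\le 2^{-j}$ of a site, and that site is within $\rho2^{-j}$ of $x_\gamma$. These sites are within $2^{-j-k}$ of one another. Since $a\ge R+2$, $v$ is a cluster.

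The remaining terms of $u_{j+k}$ meet neither $\tilde g_\gamma$ nor the dual wavelets indexed by $\Omega_\gamma$. No site belongs to $\Omega_\gamma$. Hence (13) gives $|f-v|_\gamma=0$, and (8) gives $N_\gamma(f)=\langle u_{j+k},\tilde g_\gamma\rangle$.

It follows that $u_j-\Pi_ju_{j+k}$ involves only busy atoms. From (9) and (13),

$$\Delta_{j+k}=Q_jy+(u_j-\Pi_ju_{j+k}),\qquad \Delta_0=\Pi_0y-u_0 .$$

Each wavelet in $Q_jy$, and each atom of level $j$, is a combination of at most $C_k$ atoms of level $j+k$. By (14), $u_0$ has at most $Cs$ terms. Lemma 4 completes the count. □

These lemmas give the main result.

**Theorem 1** *Assume (H1)–(H3), and let $1<p<\infty$ and $0<\varepsilon<1$. There are a depth $k$ and an integer $M$, depending only on the wavelet system, $d$, $p$ and $\varepsilon$, with the following properties.*

*(a) $T$ is a bijection of $L^p$, and $T-I$ is $\varepsilon$-Lipschitz. In particular,*
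$$(1-\varepsilon)\|f-f'\|_p\le\|Tf-Tf'\|_p\le(1+\varepsilon)\|f-f'\|_p .$$

*(b) For every $s\ge0$,*
$$T\big(\Sigma_s(\mathcal D)\big)\subset\Sigma_{Ms}(\Psi),\qquad T^{-1}\big(\Sigma_s(\Psi)\big)\subset\Sigma_{Ms}(\mathcal D).$$

*(c) The features satisfy $f=\sum_\gamma c_\gamma(f)g_\gamma$. The map $c$ is a bi-Lipschitz embedding of $L^2$ into $\ell^2$, and $c(f)$ has at most $Ms$ nonzero entries whenever $f\in\Sigma_s(\mathcal D)$.*

**Proof :** Choose $k$ so that (5) and Lemma 3 hold and the constant in Lemma 2 is at most $\varepsilon$. The equation $f=y+Uf$ then has a unique solution for each $y\in L^p$, which gives (a). Parts (b) and (c) follow from Lemmas 2, 3, 5 and 6. □

### 3.3 Near-Best Approximation

Fix $\varepsilon=1/2$ and the corresponding $k$ and $M$. From now on, constants may depend on this $k$. They never depend on $f$ or $s$.

**Theorem 2** *Assume (H1)–(H3), and let $s\ge1$.*

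*(a) Let $1<p<\infty$, $f\in L^p$ and $f_m=T^{-1}G_mTf$. Then $f_m\in\Sigma_{Mm}(\mathcal D)$, and*
$$\|f-f_m\|_p\le C\sigma_s(f)_p\qquad\text{for all }m\ge Ms .$$

*In the remaining parts, $p=2$.*

*(b) There is a map $F_s:L^2\to\Sigma_{2M^2s}(\mathcal D)$ such that*
$$\|f-F_sf\|\le C\sigma_s(f),\qquad\|F_sf-F_sf'\|\le C\|f-f'\| .$$

*(c) After $n\ge1$ steps of orthogonal MP applied to $f-f_{Ms}$, the squared norm of the residual is at most $(1+Cs/n)\,\sigma_s(f)^2$.*

*(d) Given $\eta>0$ and $f+\xi$, where $f,\xi\in L^2$ and $\sup_\lambda|w_\lambda(\xi)|\le\eta$, thresholding the HRL transform gives an estimate $\hat f$ with*
$$\|f-\hat f\|^2\le C\min_{s\ge0}\big(\sigma_s(f)^2+s\eta^2\big).$$

**Proof :** (a) By Theorem 1, the distance from $Tf$ to $\Sigma_{Ms}(\Psi)$ is at most $\frac32\sigma_s(f)_p$. Apply the property of $G_m$ stated in Section 2.2, and then Theorem 1 again.

(b) Let $e(f)$ be the sequence of coefficients of $Tf$ in $\Psi$. Then $e:L^2\to\ell^2$ is a bi-Lipschitz bijection. Put $m=Ms$, and let $t_m(x)$ be the distance from $x\in\ell^2$ to the vectors with at most $m$ nonzero entries. As in (a),

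$$t_{Ms}(e(f))\le C\sigma_s(f). \tag{15}$$

Let $\Theta x$ be the result of soft thresholding $x$ at $\tau(x)=t_m(x)/\sqrt m$. At most $2m$ entries survive, and

$$\|x-\Theta x\|^2\le m\tau(x)^2+t_m(x)^2=2t_m(x)^2 .$$

Suppose $\tau(x)\le\tau(x')$. Raising the threshold for $x$ to $\tau(x')$ changes at most $2m$ entries, each by at most $\|x-x'\|/\sqrt m$. Soft thresholding at a fixed level is nonexpansive. Thus $\Theta$ is $(1+\sqrt2)$-Lipschitz, and $F_s=e^{-1}\circ\Theta\circ e$ has the required properties.

(c) By [2, Theorem 2.3], $n$ steps of orthogonal MP applied to a signal $y$ leave a squared error of at most

$$\Big\|y-\sum\alpha_\gamma g_\gamma\Big\|^2+\frac4n\|\alpha\|_{\ell^1}^2$$

for every $\alpha\in\ell^1$. Given $h\in\Sigma_s(\mathcal D)$, take $y=f-f_{Ms}$ and $\alpha=c(h-f_{Ms})$. By Theorem 1(c) and part (a), $\alpha$ has at most $Cs$ nonzero entries and $\|\alpha\|_{\ell^2}\le C\|f-h\|$. The bound is therefore at most $(1+Cs/n)\|f-h\|^2$. Take the infimum over $h$.

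(d) By (7), adding $\xi$ changes each $N_\gamma$ by at most $\kappa\eta$. If $\lambda$ has level in $[j,j+k)$, then (H1) gives $\sum_{\gamma\in\Gamma_{j+k}}|\langle g_\gamma,\tilde\psi_\lambda\rangle|\le C2^{kd/2}$. Consequently

$$|e_\lambda(f+\xi)-e_\lambda(f)|\le B\eta$$

for a constant $B$ and all $\lambda$. Let $\hat e$ retain the entries of $e(f+\xi)$ whose modulus exceeds $2B\eta$. Then $|\hat e_\lambda-e_\lambda(f)|\le3\min(|e_\lambda(f)|,B\eta)$. Summing the squares gives at most $9\big(t_{Ms}(e(f))^2+MsB^2\eta^2\big)$ for every $s\ge0$. Set $\hat f=e^{-1}(\hat e)$ and use (15). □

Part (a) is hierarchical: one ordering of the transform coefficients is near-best for all $s$ at once. Part (c) reaches error $(1+\delta)\sigma_s(f)$ with $O(s/\delta)$ atoms, for $0<\delta\le1$.

Part (d) supplies a stopping rule, a matter which [16] leaves aside. Suppose that $\xi$ has $P$ nonzero wavelet coefficients, each centered Gaussian with variance at most $\nu^2$. Then $\eta=2\nu\sqrt{\log P}$ is admissible with probability at least $1-2/P$. The result is an oracle inequality of the type proved for a basis in [11], with an oracle that may use the entire redundant dictionary.

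## 4 HRL with B-Spline Dictionaries

In this section, $g$ is the tensor product B-spline of order $r\ge2$. Cubic B-splines have $r=4$.

### 4.1 Twin Peaks

The test signal of [16] is a sum of two overlapping B-splines of equal width. For such a sum in $\mathcal D$, Theorem 2 reproduces the signal with boundedly many atoms. A richer predictor returns the two peaks themselves.

Call a set of atoms *uncrowded* if, for every $n$, any of its subsets of level $n$ whose positions have diameter at most $6br2^{-n}$ has at most $r/2$ members. For cubic B-splines, this permits adjacent pairs. It places no condition on atoms of different levels.

Fix an integer $q\ge1$. Let $K=(2q+1)K_0$, where $K_0$ is sufficiently large in terms of $q$, and let $R'=4b(4q+2)$. Let $\mathcal G_j$ be the set of functions $h_1+h_2$ of the following form:

- $h_1$ is a combination of an uncrowded set of at most $q$ atoms with levels in $(j,j+K]$;
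- $h_2$ is a sum of at most $q$ clusters of level $j+K$.

For $\gamma\in\Gamma_j$, let $|f|^*_\gamma$ be the maximum of $|w_\lambda(f)|$ over wavelets with level in $[j,j+K)$ and position within $R'2^{-j}$ of $x_\gamma$.

**Lemma 7** *There is a constant $L$, depending only on $q$ and the wavelet system, such that $|\langle h-h',\tilde g_\gamma\rangle|\le L|h-h'|^*_\gamma$ for all $\gamma\in\Gamma_j$ and $h,h'\in\mathcal G_j$.*

**Proof :** Discard the atoms and clusters which meet none of the dual functions involved. The difference $H=h-h'$ then ranges over finitely many finite-dimensional spaces. Up to dilation and translation, these do not depend on $\gamma$. It suffices to prove that $|H|^*_\gamma=0$ implies $\langle H,\tilde g_\gamma\rangle=0$.

The function $H$ has at most $4q$ constituents, each an atom or a cluster. Each is supported within $b2^{-j}$ of its center, an atom's center being its position. One of the shells

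$$4bm<2^j|x-x_\gamma|\le4b(m+1),\qquad 1\le m\le4q+1,$$

contains no center. Let $H_0$ be the sum of the constituents enclosed by this shell. Then $\langle H,\tilde g_\gamma\rangle=\langle H_0,\tilde g_\gamma\rangle$. A dual wavelet of level at least $j$ which meets an enclosed constituent meets no outer one, and its position is within $R'2^{-j}$ of $x_\gamma$. Thus all wavelet coefficients of $H_0\in V_{j+K}$ with level in $[j,j+K)$ vanish, and $H_0\in V_j$. We show that $H_0=0$.

There are at most $2q$ atoms among the constituents. For some $i\in\{j,j+K_0,\dots,j+2qK_0\}$, none has level in $(i,i+K_0]$. Write $H_0=H_1+H_2$, where $H_1$ contains the atoms of level at most $i$. Then $H_2\in V_i$, and its support has measure at most $Cq2^{-(i+K_0)d}$. For large $K_0$, (3) forces $H_2=0$. Hence $H_1\in V_j$.

Combine repeated atoms in $H_1$, and suppose that a nonzero coefficient remains. Let $n>j$ be the largest level where this happens. The level $n$ part of $H_1$ belongs to $V_{n-1}$. Join two of its atoms when their positions are within $6b2^{-n}$. No dual wavelet of level $n-1$ meets two connected components. The sum over any one component is therefore a nonzero, compactly supported element of $V_{n-1}$.

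By the B-spline refinement equation, the Laurent polynomial of its level $n$ coefficients is divisible by $(1+z_1)^r$. A nonzero univariate Laurent polynomial with an $r$-fold root at $-1$ has at least $r+1$ terms, by the Vandermonde determinant. So the component has at least $r+1$ atoms, and it contains a connected set of exactly $r+1$. This set has diameter at most $6br2^{-n}$, and more than $r/2$ of its atoms come from the same one of $h,h'$. This contradicts uncrowdedness. □

**Theorem 3** *For B-splines of order $r\ge2$ and every $q\ge1$, there are a constant $C_q$ and a $C_q$-Lipschitz map $c^*:L^2\to\ell^2$ with the following properties.*

*(a) $f=\sum_\gamma c^*_\gamma(f)g_\gamma$, and $c^*(f)$ has at most $C_qs$ nonzero entries whenever $f\in\Sigma_s(\mathcal D)$.*

*(b) Let $\gamma\in\Gamma_j$. Suppose that, within distance $C_q2^{-j}$ of $x_\gamma$, $f$ agrees with a combination of an uncrowded set of at most $q$ atoms. Then $c^*_\gamma(f)$ is the coefficient of $g_\gamma$ in that combination, and is zero if $g_\gamma$ does not occur in it.*

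**Proof :** For every level $j\ge0$ and $\gamma\in\Gamma_j$, define

$$N^*_\gamma(f)=\inf_{h\in\mathcal G_j}\big\{\langle h,\tilde g_\gamma\rangle+L|f-h|^*_\gamma\big\},\qquad\beta^*_j=\Pi_jf-\sum_{\gamma\in\Gamma_j}N^*_\gamma(f)g_\gamma .$$

Let $c^*(f)$ consist of the level $j$ coefficients of $\beta^*_j-\beta^*_{j-1}$, with $\beta^*_{-1}=0$. By Lemma 7, the analogues of (7) and (8) hold. Since $\sum_\gamma(|f|^*_\gamma)^2\le C_q\|f\|^2$, we have $\beta_j^*\to f$, and the upper estimate in Lemma 3 carries over.

The set $\mathcal G_j$ contains every cluster of level $j+K$. Hence the proof of (12) applies with $K$ and $R'+2b+1$ in place of $k$ and $\rho$. For a sparse $f$, the function $\beta_j^*-f^{\le j}$ therefore involves only busy atoms. Lemma 4 gives (a).

The number $c^*_\gamma(f)$ depends only on the values of $f$ within $(2R'+5b)2^{-j}$ of $x_\gamma$. To prove (b), we may therefore assume that $f$ equals the given combination everywhere. For every $i$, the function $h=\Pi_{i+K}f^{>i}$ belongs to $\mathcal G_i$, and it has the same wavelet coefficients as $f$ at levels in $[i,i+K)$. The analogue of (8) gives $\beta^*_i=\Pi_if-\Pi_if^{>i}=f^{\le i}$, which proves (b). □

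The composition $f\mapsto c^*(F_sf)$ is thus a Lipschitz feature extractor which returns $O(s)$ atoms with near-best error. Suppose that $f=\sum\alpha_\gamma g_\gamma+\xi$, where the sum is uncrowded and has at most $\min(q,s)$ terms. Then

$$\|c^*(F_sf)-\alpha\|_{\ell^2}\le C_q\|\xi\| .$$

### 4.2 Limits of Sparsity Preservation

**Proposition 2** *For cubic B-splines on the line, there is no continuous map from $L^2$ to $\ell^2$ which, for every $s$, assigns to each $f\in\Sigma_s(\mathcal D)$ a representation with at most $s$ atoms.*

**Proof :** Write an atom of level zero as $g_0=\sum_{i=1}^5\alpha_ig_i$, with $g_i$ of level one and $\alpha_i\ne0$. Let $V$ be the span of $g_1,\dots,g_5$. It contains no atoms other than these six.

There are only countably many spans of at most five atoms. Almost every $f\in V$ lies in none of them except $V$ itself, so its assigned representation uses only $g_0,\dots,g_5$. By continuity, this holds throughout $V$. For $f=\sum_{i=1}^5y_i\alpha_ig_i$, the representation must then be

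$$f=\tau g_0+\sum_{i=1}^5(y_i-\tau)\alpha_ig_i .$$

For small $\delta>0$, a representation with four atoms forces $\tau=0$ at $y=(0,1,1+\delta,2,3)$ and $\tau=1$ at $y=(\delta,1,1,2,3)$. Letting $\delta\to0$ contradicts continuity. □

Theorems 1(b) and 2 extend, with larger constants, to competing approximations from any larger dictionary whose elements are sums of boundedly many atoms of $\mathcal D$. This covers fixed oversampling, such as all B-splines with knots in $2^{-j}\mathbb Z^d$ and knot spacing $m2^{-j}$, for $j\ge0$ and $m\le m_0$.

Some sampling is necessary for Theorem 1(c). If all real translations are allowed, a continuous coefficient map into $\ell^2$ still has separable range, so it uses only countably many atoms. A B-spline with a knot outside their knot set is not a finite sum of them.

## 5 Wavelet Packet Dictionaries

The second family of dictionaries in [16] is indexed by frequency as well as by scale and position. Its simplest member is the Walsh packet dictionary in $\mathbb R^P$, where $P=2^n$. Identify a sample index with its binary digits $t\in\{0,1\}^n$. An atom is supported on a set where the first $n-m$ digits are fixed, $0\le m\le n$. There it equals $2^{-m/2}(-1)^{\omega\cdot t'}$, where $t'$ denotes the last $m$ digits and $\omega\in\{0,1\}^m$.

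Villemoes [24] showed that a sum of $s$ Walsh atoms can be approximated to relative error $\delta$ by $O(s^2\log(1/\delta))$ orthogonal atoms. The following theorem shows that a superlinear power of $s$ is unavoidable, even if orthogonality is weakened to bounded coefficient energy. The interpolation device in the proof comes from the work of Alman and Williams [1] on matrix rigidity.

**Theorem 4** *Let $n$ be a positive multiple of four. There is a sum $f\ne0$ of at most $4P^{0.82}$ Walsh packet atoms with the following property. If*

$$\Big\|f-\sum c_\gamma g_\gamma\Big\|\le\tfrac12\|f\|\qquad\text{and}\qquad\|c\|_{\ell^2}\le L\|f\|,$$

*then $c$ has at least $P/(8L^2)$ nonzero entries.*

**Proof :** Let $|t|$ be the sum of the digits of $t$, and let $f(t)=\operatorname{Re}\big((1-\mathrm i)\,\mathrm i^{|t|}\big)$. Its values are $\pm1$, so $\|f\|^2=P$. The inner product of $\mathrm i^{|t|}$ with an atom factors over the $m$ free digits. Each factor has modulus $|1\pm\mathrm i|/\sqrt2=1$, so $|\langle f,g_\gamma\rangle|\le\sqrt2$ for every atom. If $c$ has $N$ nonzero entries, then

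$$\frac P2\le\Big\langle f,\sum c_\gamma g_\gamma\Big\rangle\le\sqrt{2N}\,L\sqrt P ,$$

which gives the lower bound.

It remains to show that $f$ is sparse. The interval $[n/4,3n/4]$ contains at most $n/4+1$ integers of each parity. Interpolating on the two parities separately gives polynomials $A$ and $B$, of degree at most $n/4$, such that

$$f(t)=A(|t|)+(-1)^{|t|}B(|t|)\qquad\text{when } n/4\le|t|\le3n/4 .$$

The first term is a combination of the characters $(-1)^{\omega\cdot t}$ with $|\omega|\le n/4$. The second uses those with $|\omega|\ge3n/4$. The discrepancy is a combination of Diracs with $|t|<n/4$ or $|t|>3n/4$. Each of these four families has at most $2^{nH(1/4)}\le P^{0.82}$ members, where $H$ is the binary entropy. □

An $L$-Lipschitz coefficient map which vanishes at zero satisfies $\|c(f)\|_{\ell^2}\le L\|f\|$. For fixed $L$, it must therefore spend at least a constant times $s^{1.2}$ atoms on some sums of $s$ atoms. Theorem 1(c) has no analogue for Walsh packets with constants independent of $P$, whatever the computation time.

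## 6 HRL Computational Complexity

Let $f\in V_n$ be given by its $P=2^{nd}$ coefficients with positions in $[0,1)^d$. We count operations on real numbers, with the wavelet system, $k$ and $q$ fixed.

The fast wavelet transform takes $O(P)$ operations. Each $N_\gamma$ is the minimum of boundedly many linear programs of bounded size. It is the same piecewise linear function of the local coefficients for every $\gamma$, so it costs $O(1)$ operations. Only $O(2^{jd})$ indices matter at level $j$, and $u_j=0$ for $j\ge n$. Hence $Tf$ and $c(f)$ cost $O(P)$ operations. The same argument applies to $c^*(f)$.

Inversion needs no iteration. Starting at the finest block, (13) gives $Q_jf$ from $Q_jTf$ and $u_{j+k}$, and (6) then gives $u_j$ from $Q_jf$. By (14), the computation stays in a fixed bounded cube, also after thresholding. It costs $O(P)$ operations.

The largest entries of a sequence can be selected in linear time. Thus each of $f_m$, $F_sf$, $c^*(F_sf)$ and $\hat f$ costs $O(P)$ operations in total, independently of $s$. The optional pursuit steps in Theorem 2(c) are additional. For comparison, the implementation of HRP in [16] spends a number of operations proportional to $P$ on each extracted atom.

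## 7 Conclusion

The redundancy of the dyadic B-spline dictionary can be removed by a small, local, nonlinear change of coordinates, at the cost of a constant factor in sparsity. This gives near-best, stable, linear-time feature extraction for all signals and in every dimension. For Walsh packets, stable coefficients and sparsity preservation up to a constant factor are incompatible.

The constants obtained here are large, and no claim is made about performance at practical signal lengths. Exact recovery of the generating coefficients was proved only under the local condition of Theorem 3. It remains open whether Theorem 1(a) and (b) have an analogue when all real scales and translations are allowed.

## A The Contraction Estimate

This appendix proves Lemma 2. Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and let $\mathcal M_\theta F=(\mathcal M|F|^\theta)^{1/\theta}$. For $1\le\theta<\min(p,2)$, the Fefferman–Stein inequality [14] gives

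$$\Big\|\Big(\sum_n(\mathcal M_\theta F_n)^2\Big)^{1/2}\Big\|_p\le C_\theta\Big\|\Big(\sum_n|F_n|^2\Big)^{1/2}\Big\|_p. \tag{16}$$

Put $h=f-f'$. For $n\in J$, define

$$H_n=\max_{n+k-k_0\le i<n+k}\ \sum_{\lambda\in\Lambda_i}|w_\lambda(h)|\chi_\lambda,\qquad E_n=\sum_{\gamma\in\Gamma_n}|N_\gamma(f)-N_\gamma(f')|\chi_\gamma .$$

The ranges of levels are disjoint, so (H3) gives $\|(\sum_nH_n^2)^{1/2}\|_p\le C\|h\|_p$.

Let $x$ lie in the cell of $\gamma\in\Gamma_n$. The cube of radius $(R+2)2^{-n}$ about $x$ contains the cell of every $\lambda\in\Omega_\gamma$, and each such cell has measure at least $2^{-(n+k)d}$. Therefore

$$\mathcal M_\theta H_n(x)\ge C^{-1}2^{-kd/\theta}\,2^{(n+k-k_0)d/2}\,|h|_\gamma .$$

By (7), $E_n(x)\le C_12^{(n-k)d/2}|h|_\gamma$. Combining the two bounds,

$$E_n\le C2^{-kd(1-1/\theta)}\mathcal M_\theta H_n. \tag{17}$$

Now let $n\ge k$, and let $\lambda\in\Lambda_i$ with $n-k\le i<n$. For $\gamma\in\Gamma_n$, the number $|\langle g_\gamma,\tilde\psi_\lambda\rangle|$ is at most $C2^{(i-n)d/2}$, and it vanishes unless $|x_\gamma-x_\lambda|\le2b2^{-i}$. Hence

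$$|w_\lambda(u_n-u_n')|\,\chi_\lambda(x)\le C2^{id}\int_{|y-x|\le(2b+2)2^{-i}}E_n(y)\,dy\le C\mathcal ME_n(x).$$

The numbers $w_\lambda(u_n-u_n')$ are the wavelet coefficients of $Uf-Uf'$, and each block contains $k$ levels. The square function of $Uf-Uf'$ is therefore at most

$$C\sqrt k\,\Big(\sum_n(\mathcal ME_n)^2\Big)^{1/2}.$$

Applying (16) with exponent one, then (17), and then (16) with exponent $\theta$ gives the stated estimate.

Finally, take $f'=0$. The square function of the series for $Uf$ belongs to $L^p$, so the series converges by (H3) and dominated convergence. Likewise $(\sum_nE_n^2)^{1/2}\in L^p$, so $\|u_n\|_p\le C\|E_n\|_p\to0$. □
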